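# Deep ReLU Networks Approximate the Weierstrass Function for Less Than the Cost of Its Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the Weierstrass function with integer base can be approximated uniformly to within $\epsilon$ by ReLU networks with $O(\log^{15/11+\delta}(1/\epsilon))$ nonzero weights, for every $\delta>0$. The known exponent is $3$. Treating the cosines separately cannot give an exponent below $2$, and no network can reach an exponent below $1$. The bound holds for arbitrary phases and geometrically decaying amplitudes. We obtain the exponent $17/10$ when the cosine is replaced by any periodic analytic function, and the exponent $3/2$ for the Weierstrass function when the weights must be bounded. For every fixed depth, we determine the optimal width up to constant factors.

## 1 Introduction

Perekrestenko, Grohs, Elbrächter, and Bölcskei [1] showed that the Weierstrass function
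$$W_{p,a}(x)=\sum_{k\ge0}p^k\cos(a^k\pi x)$$
can be approximated to within $2^{-n}$ by ReLU networks of connectivity $O(n^3)$. The same bound appears in [2], and we know of no better one in the literature. By contrast, its piecewise linear relative, the Takagi function, needs only $O(n)$ weights [3].

Better approximations of a single analytic function, such as those in [4], cannot close this gap. The series has of order $n$ terms which each have to be known to order $n$ digits. Counting linear pieces shows that each of them, taken alone, requires of order $n$ neurons. Every termwise construction therefore has size at least $cn^2$.

The present paper shows that the sum is much cheaper than its terms. For integer $a\ge2$, the picture becomes the following.

| Networks | Connectivity for error $2^{-n}$ |
|---|---|
| finite width, bounded weights [1, 2] | $O(n^3)$ |
| any termwise construction | at least $cn^2$ |
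| bounded weights (Theorem A.1) | $O(n^{3/2})$ |
| arbitrary weights (Theorem 5.1) | $O(n^{15/11+\delta})$ |
| any network (Proposition 6.1) | at least $cn$ |

The main result rests on two economies of scale. First, $D$ real numbers can be multiplied by one $b$-bit number at a cost close to $D+b$, rather than $Db$ (Proposition 3.1). Second, the powers of many unrelated numbers can share their high-precision operations (Proposition 3.2).

We do not determine the optimal exponent, which lies in $[1,15/11]$. Like those of [1], our networks have no skip connections, but their width grows with $n$. The base $a$ has to be an integer.

Several ingredients are classical. Digit-by-digit rotation is Volder's CORDIC [5]. The splitting by scales follows Brent [6] and the fast multipole method [7]. Proposition 3.1 combines Toom's multiplication [8] with a degeneration in the manner of approximate bilinear algorithms [9]. We use the baby and giant steps of [10], product trees [11], and the transposition principle [12]. Economies of scale for Boolean circuits go back to Uhlig [13]. From network approximation we take digit extraction [14], the median of shifted copies [15], and sawtooth functions and piece counting [16, 17].

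**Notation.** We fix an integer $a\ge2$ and $p\in(0,1)$. We write $e(t)=\exp(2\pi it)$ and $\rho(t)=\max(t,0)$, and logarithms are to the base 2. The parameter $n$ is a large power of two. The relation $S\lessapprox T$ means that, for every $\delta>0$, the construction in question can be carried out with $S\le C_\delta n^\delta T$. Constants may depend on $a$, $p$, and the profile $\varphi$ below.

## 2 Setup and a calculus of switching circuits

**Definition 2.1.** A *ReLU network* with $H$ hidden layers is a map $W_{H+1}\circ\rho\circ W_H\circ\dots\circ\rho\circ W_1$, where the $W_j$ are affine and $\rho$ acts componentwise. Its *width* is the largest dimension of a layer. Its *connectivity* is the number of nonzero weights, biases included.

We consider, on $[0,1]$, the functions
$$F(x)=\sum_{k\ge0}c_k\,\varphi(a^kx+\theta_k),\qquad c_k,\theta_k\in\mathbb R,\quad |c_k|\le p^k, \tag{1}$$
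where $\varphi$ is real-analytic and 1-periodic. Let $F_n$ denote the sum over $k<n$. For $\varphi(t)=\cos(2\pi t)$, $c_k=p^k$, and $\theta_k=0$, we have $W_{p,a}(x)=F(x/2)$.

Let $X$ be the set of $x\in[0,1)$ for which the fractional part of $a^nx$ lies in $[1/8,7/8]$. For $x\in X$, put
$$\xi=\xi(x)=a^{-n}\lfloor a^nx\rfloor=\sum_{j=1}^nd_ja^{-j},\qquad d_j\in\{0,\dots,a-1\},$$
and set $d_j=0$ for $j>n$. Note that $\xi$ takes finitely many values. The three lemmas of this section are proved in Appendix B.

**Lemma 2.2.** *Suppose that a network of connectivity $S$ maps every $x\in X$ to within $O(2^{-cn})$ of $F_n(\xi(x))$, where $c>0$. Then a network of connectivity $O(S)$ approximates $F$ on $[0,1]$ to within $O(2^{-c'n})$, where $c'=c'(a,p,c)>0$.*

A layer *holds* a real number $v$ if two of its neurons equal $\rho(v)$ and $\rho(-v)$. A complex number is held through its real and imaginary parts. Relaying a number to the next layer takes $O(1)$ weights. The networks in the next definition are understood to hold the input $x$ in every layer.

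**Definition 2.3.** A vector-valued function $v(\xi)$ is *available at cost $S$* if the last hidden layer of some network of connectivity at most $S$ holds $v(\xi(x))$ for all $x\in X$.

A matrix-valued function $A(\xi)$ *has cost $S$* if the following holds both for $A$ and for $A^\top$. For every $\eta>0$, any network making a vector $v$ available can be enlarged by at most $S$ weights so that it makes available a function within $\eta$ of the product of the matrix with $v$.

Costs add under matrix multiplication and do not change under transposition. A column of cost $S$ is available, up to an arbitrarily small error, at cost $S+O(1)$: apply it to the constant 1.

**Lemma 2.4.** *Let $\nu\ge2$ be a power of two and let $\gamma>0$. There is a network of connectivity $O(\nu\log\nu)$, uniformly in $\gamma$, with the following property. For every $v\in[0,1)$ such that $a^\nu v$ has fractional part at most $1-\gamma$, it returns the first $\nu$ base-$a$ digits of $v$ and the bits indicating their values.*

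In particular, the digits of $\xi$ are available at cost $\lessapprox n$. The lemma also applies to every finite set of inputs in $[0,1)$.

**Definition 2.5.** A *switching circuit* of depth $T$ is a product $A_T\cdots A_1$ of matrices in which each entry is a complex constant, or a complex constant times a bit depending on $\xi$. Its *size* is the number of nonzero entries. It *realizes* $A(\xi)$ if the constants can be chosen so that the product is arbitrarily close to $A(\xi)$ for all $\xi$.

**Lemma 2.6.** *Let $A$ be realized by a switching circuit of size $S$ and depth $T$. Suppose that its bits are grouped into $J$ control words, each used within $\lessapprox1$ consecutive layers. Suppose further that each word is part of one of the outputs $\Gamma(u_1),\dots,\Gamma(u_m)$, where $\Gamma$ is a network of connectivity $S_\Gamma$ and the numbers $u_1(\xi),\dots,u_m(\xi)$ are jointly available at cost $S_u$. Then $A$ has cost*
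$$\lessapprox S+JS_\Gamma+mT+S_u .$$

We call $\Gamma$ the *controller*. We shall use the following standard facts, always with $M$ polynomially bounded in $n$.

**(F1)** Addition, multiplication, division, and base conversion of $M$-digit numbers have Boolean circuits of size $M\log^{O(1)}M$ and depth $\log^{O(1)}M$ [18, 19]. Conjunction is $\rho(\beta+\beta'-1)$ and negation is $1-\beta$, so these circuits give networks of connectivity $\lessapprox M$.

**(F2)** The following fixed linear maps have circuits, without bits, of size $\lessapprox M$ and depth $\lessapprox1$ [11, 12]: the discrete Fourier transform of length $M$, multiplication by an $M\times M$ Toeplitz matrix, and evaluation of a polynomial of degree at most $M$ at $M$ fixed points. The same holds for a fixed affine substitution in such a polynomial, which is a Toeplitz matrix between two diagonal matrices.

**(F3)** Multiplication of an $M\times M$ matrix by a fixed one has a circuit of size $O(M^{2.38})$ and depth $O(\log M)$ [20].

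## 3 Multiplication and powers

Multiplying a real number by a $b$-bit integer takes $b$ switches if it is done bit by bit. We show that many real numbers can share these switches. The idea is to regard the integer as the value of a polynomial at $2$, and to encode the real numbers in the Taylor expansion of a second polynomial at that point.

**Proposition 3.1.** *Let $b,D$ be polynomially bounded in $n$, and let $y\in\{0,\dots,2^b-1\}$. The $D\times D$ matrix $yI$ is realized by a switching circuit of size $\lessapprox D+b$ and depth $\lessapprox1$. Its bits are computed from those of $y$ by a Boolean circuit of size $\lessapprox D+b$ and depth $\lessapprox1$.*

*Proof.* Let $Y(t)$ be the polynomial whose coefficients are the binary digits of $y$, so that $Y(2)=y$. Given $v\in\mathbb C^D$ and $\eta>0$, put
$$V(t)=\sum_{j<D}v_j\Big(\frac{t-2}{\eta}\Big)^j .$$
Then
$$(YV)(2+\eta z)=Y(2+\eta z)\sum_{j<D}v_jz^j. \tag{2}$$
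The map from $v$ to the first $D$ coefficients of (2) is linear, and it tends to $yI$ as $\eta\to0$. The two affine substitutions are covered by (F2). It remains to realize $V\mapsto YV$.

Fix an integer $q\ge2$, and let $r$ be minimal with $q^r\ge D+b$. By setting $t_j=t^{q^j}$, identify polynomials of degree less than $q^r$ with polynomials in $t_0,\dots,t_{r-1}$ of degree less than $q$ in each variable. The product of two such polynomials is determined by its values on the grid $\{0,\dots,2q-2\}^r$.

Evaluation on this grid and interpolation from it can be done one variable at a time. Each takes $r$ layers with at most $(2q)^{r+1}$ entries per layer. Substituting $t_j=t^{q^j}$ back takes one more layer.

The values of $Y$ on the grid are integers between $0$ and $(2q)^{qr}$, so they have $O_q(\log n)$ bits. We multiply each value of $V$ by the corresponding value of $Y$, using one switch per bit. These bits are computed by the same evaluation scheme in integer arithmetic.

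Both circuits have polylogarithmic depth and size $(2q)^r\log^{O(1)}n$, with constants depending on $q$. Finally, $(2q)^r\le(q(D+b))^{1+1/\log q}$, and $q$ is arbitrary. $\square$

We call this circuit a *module*, and regard its bits as one control word.

Next we compute the powers of many numbers. For the rest of the paper, $N=16n$.

**Proposition 3.2.** *Let $n^{1/5}\le\ell<L\le n$ be powers of two, and put $m=n/\ell$ and $D=N/\ell$. Let*
$$y_b(\xi)\in[0,a^{-\ell})\cap a^{-2L}\mathbb Z,\qquad 0\le b<m,$$
*be jointly available at cost $\lessapprox mL$. Then there is a column $(\mu_{b,r})_{b<m,\,r<D}$ of cost*
$$\lessapprox \frac{n^2}{\ell^2}+\frac{n^{3/2}L^{1/2}}{\ell} \tag{3}$$
*such that $|\mu_{b,r}-y_b^r|\le4\cdot2^{-N}$.*

*Proof.* Write $D=GE$, where $G$ is a power of two within a factor 2 of $\sqrt{n/L}$. Put $\zeta=e(1/E)$ and
$$T_b=\operatorname{diag}\big(1-\zeta^jy_b^G\big)_{j<E},\qquad Q_j=\prod_{b<m}\big(1-\zeta^jy_b^G\big).$$
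Since $m\le n$ and $y_b<2^{-n^{1/5}}$, every $Q_j$ and all of its subproducts lie within $1/4$ of 1.

Expanding a geometric series gives, for $0\le h<E$,
$$\frac1E\sum_{j<E}\zeta^{-jh}\,\frac1{Q_j}\prod_{b'\ne b}\big(1-\zeta^jy_{b'}^G\big)=\frac1E\sum_{j<E}\frac{\zeta^{-jh}}{1-\zeta^jy_b^G}=\frac{y_b^{Gh}}{1-y_b^D}. \tag{4}$$
The left-hand side involves only $E$ divisions, and they are common to all $b$.

Every module below multiplies at most $D$ numbers by some $y_b^{2^s}$ with $2^s\le G$. Up to a constant factor, this multiplier is an integer with $O(GL)$ bits. Each module therefore has size $\lessapprox D+GL$. By Lemma 2.4, (F1), and Proposition 3.1, one controller of connectivity $\lessapprox D+GL$ produces from $y_b$ the control words for all types of modules that occur.

In total there will be $O(m\log n)$ modules, arranged in depth $\lessapprox m$. As $m\le D$, Lemma 2.6 bounds their cost by
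$$\lessapprox m(D+GL). \tag{5}$$

*Step 1: the divisions.* Apply $T_{m-1}\cdots T_0$ to the all-ones vector. This uses $m$ modules and makes arbitrarily accurate approximations of the $Q_j$ available.

A second controller, of connectivity $\lessapprox n$, rescales such an approximation, extracts $2N$ digits of its real and imaginary parts, and applies (F1). It returns the $O(N)$ bits of a complex number $w_j$ with $|w_j-1/Q_j|\le2^{-N}$. The column $w=(w_j)$ is a switching circuit of size $O(EN)$ and depth 2 in these bits. By Lemma 2.6, it has cost $\lessapprox En+m(D+GL)$.

*Step 2: omitting one factor.* For a dyadic interval $I$ of indices, put $w_I=\big(\prod_{b\notin I}T_b\big)w$. For the full index set, this is $w$. If $I'$ and $I''$ are the halves of $I$, then
$$w_{I'}=\Big(\prod_{b\in I''}T_b\Big)w_I .$$
Process all intervals of the same length in parallel. This yields all the vectors $w_{\{b\}}$ with $m\log m$ modules, in depth $\lessapprox m/2+m/4+\dots\le m$. No vector has to wait, so the size is within (5).

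*Step 3: giant steps.* Apply a Fourier transform to each $w_{\{b\}}$, at total cost $\lessapprox mE$. This gives the numbers (4) to within $2\cdot2^{-N}$. Since $y_b^D\le2^{-N}$, the results are within $4\cdot2^{-N}$ of $y_b^{Gh}$.

*Step 4: baby steps.* For $s=0,\dots,\log G-1$, append to the list belonging to $b$ its product with $y_b^{2^s}$. This takes $\log G$ modules for each $b$. It produces all exponents below $D$ and does not increase the errors.

The total cost is $\lessapprox mD+mGL+Dn/G$, which is (3). $\square$

## 4 Simultaneous approximation of sinusoidal functions

We now split the digits seen by the frequency $a^k$ according to their distance from position $k$. For a power of two $\ell\le n$, put
$$\kappa_\ell(k)=\ell\big(\lfloor k/\ell\rfloor+2\big),\qquad\text{and set}\quad\kappa_0(k)=k .$$
Then $\ell<\kappa_\ell(k)-k\le2\ell$, so $\kappa_\ell(k)$ increases with $\ell$.

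Fix a set $\Lambda\subseteq\{0,\dots,n\}$. For $\ell<L$, define the column
$$Z_{\ell,L}=\Big(e\Big(fa^k\sum_{\kappa_\ell(k)<j\le\kappa_L(k)}d_ja^{-j}\Big)\Big)_{0\le k<n,\ f\in\Lambda}.$$
The digits $d_1,\dots,d_k$ contribute an integer to $fa^k\xi$. With $\odot$ denoting the entrywise product, we therefore have
$$Z_{0,n}=\big(e(fa^k\xi)\big)_{k,f},\qquad Z_{\ell,L}\odot Z_{L,L'}=Z_{\ell,L'} . \tag{6}$$

**Proposition 4.1.** *Let $n^{1/5}\le\ell<L<n$ be powers of two. Each of the following can be approximated entrywise to within $2^{-5n}$ by a matrix function of the stated cost, which is diagonal in cases (i) and (ii):*

*(i) the matrix $\operatorname{diag}(Z_{0,\ell})$, at cost $\lessapprox|\Lambda|\,n\ell$;*

*(ii) the matrix $\operatorname{diag}(Z_{L,n})$, at cost $\lessapprox|\Lambda|\,n^2/L$;*

*(iii) the column $Z_{\ell,L}$, at cost $\lessapprox|\Lambda|\,n+n^2/\ell^2+n^{3/2}L^{1/2}/\ell$.*

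*Proof.* (i) The entry $(k,f)$ is a product of at most $2\ell$ factors
$$e(fd_{k+j}a^{-j})=\sum_{d<a}\mathbf 1[d_{k+j}=d]\,e(fda^{-j}).$$
This is a switching circuit of size $O(|\Lambda|n\ell)$ and depth $O(\ell)$. Apply Lemma 2.6, taking the $n$ digits as the numbers $u_b$ and a controller of constant size.

(iii) Group the indices $k$ into $m=n/\ell$ blocks according to $b=\lfloor k/\ell\rfloor$. Both $\kappa_\ell(k)$ and $\kappa_L(k)$ depend only on $b$. Hence so does
$$y_b=a^{\ell(b+1)}\sum_{\kappa_\ell(k)<j\le\kappa_L(k)}d_ja^{-j}\ \in\ [0,a^{-\ell})\cap a^{-2L}\mathbb Z .$$
Each $y_b$ is a linear form in at most $2L$ digits, so these numbers are available at cost $\lessapprox mL$.

The entry $(k,f)$ of $Z_{\ell,L}$ equals $e(\omega_{k,f}\,y_b)$, where $\omega_{k,f}=fa^{k-\ell(b+1)}\in[0,n]$ is a constant. With $D=N/\ell$,
$$\Big|e(\omega_{k,f}\,y_b)-\sum_{r<D}\frac{(2\pi i\,\omega_{k,f})^r}{r!}\,y_b^r\Big|\le\exp(2\pi n)\,y_b^D\le2^{-6n}. \tag{7}$$
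Replace $y_b^r$ by the number $\mu_{b,r}$ of Proposition 3.2. This adds an error of at most $4\cdot2^{-6n}$.

For each $b$, it remains to evaluate the polynomial with coefficients $\mu_{b,r}/r!$ at the $|\Lambda|\ell$ fixed points $2\pi i\,\omega_{k,f}$. By (F2), the total cost of this is $\lessapprox m(D+|\Lambda|\ell)$.

(ii) By (6), $Z_{L,n}$ is the entrywise product of the columns $Z_{\lambda,2\lambda}$ for $\lambda=L,2L,\dots,n/2$. Fix $\lambda$, and define $y_b$, $m=n/\lambda$, and $D=N/\lambda$ as above, for the pair $(\lambda,2\lambda)$.

Multiply the $|\Lambda|\lambda$ input entries of block $b$ by the Taylor polynomials in (7), using Horner's rule. Each of the $D$ steps consists of one module for $y_b$, constant diagonal matrices, and a relay of the input. Since $y_b$ has $O(\lambda)$ digits, each step and its controller have size $\lessapprox|\Lambda|\lambda$. With the blocks in parallel, the depth is $\lessapprox D$. Lemma 2.6 gives the cost
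$$\lessapprox mD\,|\Lambda|\lambda\lessapprox|\Lambda|\,n^2/\lambda .$$
Summing over $\lambda$ proves the cost bound. The total error is $O(2^{-6n}\log n)$. $\square$

Part (iii) provides a column and not a diagonal matrix. It can thus be used only at the two ends of a matrix product, once as it stands and once transposed. The proof of the main theorem uses both ends.

## 5 The Weierstrass function and its relatives

**Theorem 5.1.** *Let $a\ge2$ be an integer, $p\in(0,1)$, and $\delta>0$, and let $\varphi$ be real-analytic and 1-periodic. There is a constant $C$ such that, for every $F$ of the form (1) and every $\epsilon\in(0,1/2)$, some ReLU network $\Phi$ satisfies $\|\Phi-F\|_{L^\infty[0,1]}\le\epsilon$ and has connectivity at most*

*(i) $C\log^{15/11+\delta}(1/\epsilon)$, if $\varphi$ is a trigonometric polynomial;*

*(ii) $C\log^{17/10+\delta}(1/\epsilon)$, in general.*

*In particular, the bound in (i) holds for $W_{p,a}$.*

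*Proof.* By Lemma 2.2, it suffices to make $F_n(\xi)$ available to within $O(2^{-cn})$, at cost $\lessapprox n^{15/11}$ and $\lessapprox n^{17/10}$, respectively. We then take $n=O(\log(1/\epsilon))$. At the expense of a constant factor, $n$ can be taken to be a power of $2^{11}$ in (i) and a power of $2^{10}$ in (ii).

(i) Write $\varphi(t)=\operatorname{Re}\sum_{f\in\Lambda}\gamma_fe(ft)$ with a fixed finite set $\Lambda$, and put
$$\ell_0=n^{4/11},\qquad\ell_1=n^{5/11},\qquad\ell_2=n^{7/11}.$$
By (6), $F_n(\xi)$ is the real part of
$$Z_{\ell_0,\ell_1}^\top\ \operatorname{diag}\big(c_k\gamma_fe(f\theta_k)\big)\ \operatorname{diag}(Z_{0,\ell_0})\ \operatorname{diag}(Z_{\ell_2,n})\ Z_{\ell_1,\ell_2}.$$
Replace the four nonconstant factors by their approximations from Proposition 4.1. This changes the product by $O(n2^{-5n})$. The leading terms in their costs are
$$\frac{n^{3/2}\ell_1^{1/2}}{\ell_0}=n\ell_0=\frac{n^2}{\ell_2}=\frac{n^{3/2}\ell_2^{1/2}}{\ell_1}=n^{15/11}.$$
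All other terms are $O(n^2/\ell_0^2)=O(n^{14/11})$.

(ii) The Fourier coefficients of $\varphi$ decay exponentially, so
$$\varphi(t)=\operatorname{Re}\sum_{0\le f<n}\gamma_fe(ft)+O(2^{-cn}).$$
Let $\Lambda=\{0,\dots,\sqrt n-1\}$ and $\Lambda'=\sqrt n\,\Lambda$. Every integer in $[0,n)$ is uniquely of the form $f+f'$ with $f\in\Lambda$ and $f'\in\Lambda'$. Let $u$ and $u'$ be the columns $Z_{0,n}$ for $\Lambda$ and $\Lambda'$. Up to an error $O(2^{-cn})$, the number $F_n(\xi)$ is the real part of
$$\sum_{k<n}c_k\sum_{f,f'}u'_{k,f'}\,e(f'\theta_k)\,\gamma_{f+f'}\,e(f\theta_k)\,u_{k,f}=u'^\top Ku, \tag{8}$$
where $K$ is a constant matrix.

Take $\ell=n^{1/5}$ and $L=n^{4/5}$, and write $u=\operatorname{diag}(Z_{0,\ell})\operatorname{diag}(Z_{L,n})Z_{\ell,L}$. Proposition 4.1 approximates $u$ to within $O(2^{-5n})$ at cost $\lessapprox n^{17/10}$, because
$$\sqrt n\cdot n\ell=\sqrt n\cdot\frac{n^2}{L}=\frac{n^{3/2}L^{1/2}}{\ell}=n^{17/10},\qquad \frac{n^2}{\ell^2}=n^{8/5}.$$
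The same holds for $u'$. The resulting error in (8) is $O(2^{-5n})$.

Apart from two diagonal factors, $K$ applies the fixed $\sqrt n\times\sqrt n$ matrix $(\gamma_{f+f'})$ to $n$ vectors. This amounts to $\sqrt n$ square matrix products. By (F3), their cost is $\lessapprox n^{1/2+1.19}\le n^{17/10}$. $\square$

**Remark 5.2.** In terms of the connectivity $M$, the error for $W_{p,a}$ is $O(\exp(-M^{11/15-\delta}))$ for every $\delta>0$. The construction in [1] gives $O(\exp(-cM^{1/3}))$.

## 6 The exact price of finite depth

Let $\alpha=-\log p/\log a$. For $\alpha<1$, this is the Hölder exponent of $W_{p,a}$. We begin with a lower bound that holds at all depths.

**Proposition 6.1.** *A continuous piecewise linear function within $\epsilon$ of $W_{p,a}$ on $[0,1]$ has at least $c\,\epsilon^{-1/\alpha}$ pieces. Consequently, every ReLU network with this accuracy has connectivity at least $\alpha^{-1}\log(1/\epsilon)-O(1)$.*

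*Proof.* Let $h=2a^{-k-1}$ and $\Delta f(x)=2f(x)-f(x+h)-f(x-h)$. The operator $\Delta$ multiplies $\cos(a^j\pi x)$ by $s_j=4\sin^2(\pi a^{j-k-1})$. We have $s_j=0$ for $j>k$, while $s_k=4\sin^2(\pi/a)$ does not depend on $k$. For $i\ge1$,
$$s_{k-i}/s_k\le(\pi a^{-i}/2)^2\le(\pi/4)^{2i}.$$
Fix $r$ so large that $\sum_{i\ge1}p^{-i}(\pi/4)^{2ri}\le1/2$. Then $|\Delta^rW_{p,a}(x)|\ge s_k^rp^k/2$ for all $x\in a^{-k}\mathbb Z$.

Choose the largest $k$ with $s_k^rp^k/2>4^r\epsilon$. Since $\Delta^r$ annihilates affine functions, the approximant has a breakpoint in every interval $[x-rh,x+rh]\subseteq[0,1]$ with $x\in a^{-k}\mathbb Z$. There are at least $c'a^k\ge c\,\epsilon^{-1/\alpha}$ disjoint intervals of this kind.

For the second claim, note that each nonconstant neuron at most doubles the number of pieces. $\square$

It is shown in [1] that, at fixed depth, polylogarithmic width does not suffice for smooth nonlinear functions. For the Weierstrass function, we can find the exact order at every depth. We use the following lemma, proved in Appendix B.

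**Lemma 6.2.** *Let $f$ be $C^\infty$ on a compact interval, and let $s\ge1$. Networks with $s$ hidden layers and width $O(M)$ approximate $f$ to within $O(M^{-2s})$, with constants depending on $f$ and $s$.*

We also use the sawtooth $g(t)=\operatorname{dist}(at,2\mathbb Z)$. Its $k$-fold composition $g_k$ maps $[0,1]$ onto itself, has $a^k$ pieces, and satisfies $\cos(\pi g_k(t))=\cos(a^k\pi t)$.

**Theorem 6.3.** *Let $1/a<p<1$ and fix $H\ge1$. The least width of a ReLU network with $H$ hidden layers that approximates $W_{p,a}$ on $[0,1]$ to within $\epsilon$ is*
$$\Theta\big(\epsilon^{-1/(\alpha H)}\big),\qquad\epsilon\to0 .$$

*Proof.* A hidden layer of width $M$ multiplies the number of pieces by at most $M+1$. The lower bound therefore follows from Proposition 6.1.

For the upper bound, let $M=a^m$, so that $p^m=M^{-\alpha}$. Put $\psi(t)=\sum_{k<m}p^k\cos(a^k\pi t)$ and $t_j=g_{jm}(x)$. Then
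$$W_{p,a}(x)=\sum_{j<H}M^{-\alpha j}\psi(t_j)+O(M^{-\alpha H}).$$
The number $t_j$ is computed by $j$ hidden layers of width $O(M)$. It thus suffices to approximate $\psi$ to within $O(M^{-\alpha r})$ with $r$ hidden layers of width $O(M)$, for $r=1,\dots,H$.

For $r=1$, interpolate linearly at $M+1$ equidistant points. The error is $O(M^{-2}\|\psi''\|_\infty)=O(M^{-\alpha})$.

For $r\ge2$, use the first layer to compute all $g_k(t)$ with $k<m$. To each of them apply the approximation of $\cos(\pi\,\cdot)$ from Lemma 6.2, with $r-1$ hidden layers and width $O(M/m)$. The error is $O((m/M)^{2r-2})$. This is $O(M^{-\alpha r})$, since $2r-2\ge r>\alpha r$. $\square$

## A Bounded weights

The limit $\eta\to0$ in (2) produces very large weights. The quadratic barrier can also be passed under the weight restriction of [1].

**Theorem A.1.** *For every $\epsilon\in(0,1/2)$, there is a ReLU network within $\epsilon$ of $W_{p,a}$ on $[0,1]$ with depth $O(\log(1/\epsilon))$, connectivity $O(\log^{3/2}(1/\epsilon))$, and weights bounded independently of $\epsilon$.*

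*Proof.* We represent the partial sums by a sliding window of $D$ frequencies. At each step, the lowest frequency is eliminated by Richardson extrapolation.

Lagrange interpolation of $\lambda\mapsto\exp(i\pi\lambda t)$ at the nodes $1,a^{-1},\dots,a^{-D+1}$ gives, for $t\in[0,1]$,
$$\Big|\exp(i\pi a^{-D}t)-\sum_{j<D}w_j\exp(i\pi a^{-j}t)\Big|\le\frac{\pi^D}{D!}\prod_{j<D}a^{-j}=O(2^{-D(D-1)/2}). \tag{9}$$
The Lagrange weights satisfy
$$|w_j|\le\prod_{s\ge1}(1-a^{-s})^{-1}\prod_{s=1}^{D-1-j}(a^s-1)^{-1},\qquad\text{so that}\quad\sum_j|w_j|\le12 .$$

For $v\in\mathbb C^D$, put $P_v(t)=\operatorname{Re}\sum_{j<D}v_j\exp(i\pi a^{-j}t)$. On $I_d=[d/a,(d+1)/a]$ we have $at=2\lceil d/2\rceil+(-1)^dg(t)$. Substituting this into $P_v$ divides each frequency by $a$, rotates its coefficient, and conjugates the coefficient if $d$ is odd. Now eliminate the frequency $a^{-D}$ by (9). This defines a real-linear map $R_d$ with $O(D)$ nonzero entries, all bounded, such that $\|R_dv\|_1\le12\|v\|_1$ and
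$$|P_v(t)-P_{R_dv}(g(t))|=O\big(2^{-D(D-1)/2}\|v\|_1\big),\qquad t\in I_d .$$

Let $v^{(0)}=(1,0,\dots,0)$ and
$$v^{(k+1)}=R_dv^{(k)}+p^{k+1}v^{(0)}\qquad\text{when }g_k(x)\in I_d .$$
Then $\|v^{(k)}\|_1\le13^k$. For $D=\lceil C\sqrt n\rceil$ with $C$ large, it follows that $P_{v^{(n)}}(g_n(x))$ is within $2^{-n}$ of $\sum_{k\le n}p^k\cos(a^k\pi x)$.

The same sequence of intervals $I_d$ is valid throughout $[\xi,\xi+a^{-n}]$, and $g_n$ vanishes at one endpoint of this interval. Hence $\operatorname{Re}\sum_jv^{(n)}_j$ approximates the partial sum at that endpoint. By (10) below, it is within $O(2^{-cn})$ of $W_{p,a}(x)$.

The network holds $g_k(x)$ and $\eta v^{(k)}$, where $\eta$ is the largest power of two not exceeding $(13a)^{-n}/8$. Let $\sigma_d=\operatorname{dist}(g_k(x),I_d)$. For $x\in X$ and $k<n$, one of the $\sigma_d$ vanishes and the others are at least $a^{-n}/8$. If $u$ is a real coordinate of $\eta R_dv^{(k)}$, the expression
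$$\rho(u-\sigma_d)-\rho(-u-\sigma_d)$$
therefore equals $u$ for the correct $d$ and $0$ for all others.

Each step thus takes $O(1)$ layers and $O(D)$ bounded weights. A further $O(n)$ doubling layers remove the factor $\eta$. The median construction of Section B.1, which uses bounded weights, extends the approximation from $X$ to $[0,1]$. $\square$

## B Proofs

### B.1 Proof of Lemma 2.2

Splitting the series at $k=n/2$ gives, for $|x-x'|\le3a^{-n}$,
$$|F(x)-F_n(x')|=O(a^{-n/2}+p^{n/2}). \tag{10}$$
For $x\in[0,1]$, consider the three points
$$x_j=(1-a^{-n})x+ja^{-n}/3\in[0,1),\qquad j=0,1,2.$$
The fractional parts excluded from $X$ form an arc of length $1/4$, so at least two of the $x_j$ lie in $X$. At these points the given network is within $O(2^{-c'n})$ of $F(x)$, by (10). The same is then true of the median of its three outputs. The median of three numbers is computed by a network of constant size. $\square$

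### B.2 Proof of Lemma 2.4

The function $\chi(t)=\rho(Bt+1)-\rho(Bt)$ equals $1$ for $t\ge0$ and $0$ for $t\le-1/B$. If $B\ge a^\nu/\gamma$, the iteration
$$d=\sum_{j=1}^{a-1}\chi(av-j),\qquad v\leftarrow av-d$$
produces the first $\nu$ digits exactly.

With constant width and $O(\nu)$ layers, we can therefore accumulate the two $\nu/2$-digit numbers formed by the first and the second half of the digits. Apply the same procedure to both numbers in parallel, and continue until single digits remain. Each of the $\log\nu$ rounds takes $O(\nu)$ weights. The indicator bits take $O(1)$ further weights per digit. $\square$

### B.3 Proof of Lemma 2.6

Fix the constants in the circuit so that the required accuracy is reached. As $\xi$ takes finitely many values, all real numbers that occur are bounded by some $B$. For a bit $\beta$ and $|t|\le B$,
$$\beta t=\rho\big(t-B(1-\beta)\big)-\rho\big(-t-B(1-\beta)\big).$$
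The circuit can thus be appended to the given network with $2T$ layers and $O(S+T)$ weights, provided that each bit is present when it is needed.

Give each control word its own copy of $\Gamma$, placed so that it ends just before the word is first used. Relay the word for the $\lessapprox1$ layers in which it is used. This takes $\lessapprox JS_\Gamma$ weights.

All copies of $\Gamma$ have the same depth, so their starting layers lie in a window of $O(T)$ consecutive layers. Relay $u_1,\dots,u_m$ through this window, using $O(mT)$ weights.

Finally, attach the network producing the $u_b$ to the relayed input $x$, so that it ends where the window begins. If there are too few earlier layers for this, prepend $O(S_u+S_\Gamma)$ layers that only relay $x$.

The transposed circuit $A_1^\top\cdots A_T^\top$ satisfies the same hypotheses, so the argument also applies to $A^\top$. $\square$

### B.4 Proof of Lemma 6.2

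We may take the interval to be $[0,1]$. Let $Pf$ be the piecewise linear interpolant of $f$ on the intervals $J_i=[i/M,(i+1)/M]$. This settles the case $s=1$.

Let $s\ge2$, and let $\tau\in[0,1]$ be an affine coordinate on $J_i$, of either orientation. Taylor's theorem gives
$$f-Pf=M^{-2}\sum_{\nu<2s}c_{i,\nu}\,\tau^{\nu+1}(1-\tau)+O(M^{-2s})\quad\text{on }J_i,$$
with coefficients $c_{i,\nu}$ bounded independently of $M$.

Let $\tau(t)$ be the continuous piecewise linear function that traverses $[0,1]$ on each $J_i$ with $i$ even, alternately upward and downward, and is constant on the other intervals. Let $c_\nu(t)$ be a bounded continuous function that equals $c_{i,\nu}$ on the even intervals and is linear on the odd ones. Then
$$\sum_{\nu<2s}c_\nu(t)\,\tau(t)^{\nu+1}(1-\tau(t))$$
is the required sum on the even intervals, and it vanishes on the odd ones. Treat the odd intervals in the same way. One hidden layer of width $O(M)$ computes $Pf$ and all these functions $\tau$ and $c_\nu$.

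Each of the fixed polynomials $c\,\tau^{\nu+1}(1-\tau)$ is a finite linear combination of powers of linear forms in $(c,\tau)$. By induction, $s-1$ further hidden layers of width $O(M)$ approximate these powers to within $O(M^{-2s+2})$. Multiplying by $M^{-2}$ and adding the relayed value of $Pf$ completes the proof. $\square$
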